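\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[body={16cm,22cm},centering]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\id}{id}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

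\title{Approximation of Jacobi Curves and Morse Indices:\\
Sharp Worst-Case Bounds for Piecewise Analytic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agrachev and Beschastnyi compute the Jacobi curve and the Morse index of an extremal of finite index by means of piecewise constant variations. We determine how slow this procedure can be. For piecewise analytic data, however degenerate, $N$ equal steps give the Jacobi curve at a fixed time with error $O(1/\log N)$. A convex problem with polynomial coefficients shows that this rate cannot be improved by any choice of the partition, or by splines of higher degree. For $C^\infty$ data the convergence can be arbitrarily slow. We also prove that, for piecewise analytic data and small $\eps$, the Morse index at time $\eps$ after a jump is computed exactly with $\exp(\eps^{-m})$ equal steps, where $m$ depends on the problem. Polynomial examples show that arbitrarily large $m$ are needed.
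\end{abstract}

\section*{Introduction}

Take an extremal of a smooth variational problem
$$
\int_0^T L(q,\dot q)\,dt\to\min,\qquad q\in\R^n,
$$
with fixed end-points, and suppose that $L_{\dot q\dot q}>0$. The Jacobi fields whose $q$-component vanishes at time zero sweep out a curve $\cL_t$ in the Lagrangian Grassmannian, and the Maslov index of this curve gives the Morse index of the extremal. To find $\cL_T$ numerically, one can restrict the second variation to broken lines with $N$ equal links. Jacobi fields are smooth, so the resulting error is $O(N^{-2})$.

In optimal control the Legendre condition often degenerates, and there may be no Jacobi equation. In~\cite{AB1}, which builds on~\cite{A98}, Agrachev and Beschastnyi show that the discrete procedure survives. Every finite-dimensional space of variations $V$ determines a Lagrangian plane $\cL(V)$, and these planes converge as $V$ grows, provided that the Morse index is finite. For the space $V_D$ of variations that are constant on the intervals of a partition $D$, they give an algorithm that finds $\cL(V_D)$ in one step per interval. They also give a formula that extracts from its output the index of the Hessian restricted to $V_D$. Their general Morse theorem is the limit of this formula as the mesh $|D|$ tends to zero.

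No rate of convergence is given in~\cite{AB1}. The natural class in which to look for one is that of piecewise analytic extremals of analytic systems, studied in the sequel~\cite{AB2}. It contains concatenations of regular, singular and bang arcs, as well as isolated degenerations of the Legendre condition. One might expect the error to be a power of $1/N$ there. However, consider the problem
\begin{equation}\label{eq:intro}
\dot q=u,\quad q\in\CC,\qquad \frac12\int_0^1\Big|t^2u+\Big(\frac{3t}{2}-i\Big)q\Big|^2dt\to\min,\qquad q(0)=q(1)=0,
\end{equation}
whose unique minimizer is $u=0$. We measure errors by the largest principal angle $\angle$ between Lagrangian planes.

\begin{thmA}
In problem~\eqref{eq:intro}, every partition $D$ into $N$ intervals satisfies
$$
\tan\angle\big(\cL(V_D),\cL_1\big)\ge\frac1{\log(\pi(N+1))}.
$$
Conversely, for every extremal on $[0,T]$ with piecewise analytic data and finite Morse index there is a constant $C$ such that
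$$
\angle\big(\cL(V_D),\cL_T\big)\le\frac{C}{\log(1/|D|)}\qquad\text{whenever }|D|\le\tfrac12 .
$$
\end{thmA}

Thus an accuracy of one percent in~\eqref{eq:intro} takes more than $10^{42}$ steps, however they are placed. The lower bound persists for splines of arbitrary degree, and also holds for a problem with a single control. Up to a constant, it holds for any Galerkin basis fixed in advance, for almost every member of a one-parameter family of polynomial problems. With $C^\infty$ coefficients no rate is valid. For the Morse index the answer is as follows.

\begin{thmB}
Take an extremal on $[0,T]$ with piecewise analytic data and finite Morse index, and let $0\le t_0<T$. There is an $m$ such that, for small $\eps>0$, every partition of $[0,t_0+\eps]$ with $|D|\le\exp(-\eps^{-m})$ gives the exact Morse index on this interval.

Conversely, for every odd $m$ there are a polynomial problem and a constant $c>0$ such that, for small $\eps>0$, the index on $[0,1+\eps]$ is two, but every partition into at most $\exp(c\eps^{-m})$ intervals gives zero.
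\end{thmB}

The constants in the upper bounds depend on the problem and on the chosen time. The lower bounds concern the approximations $\cL(V)$, and not every conceivable numerical method.

Slow convergence of Galerkin methods is known in other settings. Babu\v ska and Osborn~\cite{BO} constructed one-dimensional elliptic problems with rough coefficients on which finite elements converge arbitrarily slowly, even with adaptive meshes. Our $C^\infty$ example is a smooth, degenerate counterpart of theirs. Logarithmic rates for the Hardy constant, and for eigenvalues of the critical Hardy operator, were found in~\cite{DP,IZ}. Those results concern particular operators and quasi-uniform meshes. Our examples use the same criticality and combine it with a fast rotation, which makes grading of the mesh useless. For singular linear-quadratic problems with constant coefficients, the power growth of minimizing sequences was studied by Guerra and Sarychev~\cite{GS}. Exact descriptions of Jacobi curves are available for scalar variations under non-degeneracy assumptions~\cite{AB2} and for piecewise regular extremals~\cite{AM}. We are not aware of an earlier error bound covering all piecewise analytic data. Our proof of it rests on three classical tools: the Goh transformation~\cite{Goh}, principal solutions in the spirit of Morse and Leighton~\cite{ML}, and the Hukuhara--Turrittin theorem.

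Section~\ref{sec:lower} recalls the definitions and proves the lower bounds. Section~\ref{sec:upper} proves the upper bounds: first near one singular time, then for the Jacobi curve, and finally for the index. Two lemmas on linear differential equations are postponed to Appendix~\ref{app:ode}.

\section{$\cL$-derivatives with slowly converging approximations}\label{sec:lower}

\subsection{Definitions and notation}

Fix an extremal, normal or abnormal, of the problem
$$
\dot q=f(u,q),\qquad \int_0^TL(u,q)\,dt\to\min,\qquad q(0)\in N_0,\quad q(T)=q_T,
$$
with $n$ states and $k$ controls. As explained in~\cite[Sections 1.2 and 1.3]{AB1}, its second variation is described by a bounded $2n\times k$ matrix $X(t)$ and a bounded symmetric form $b(t)$ on $\R^k$. Constraints on the control and time variations are absorbed into these data.

Use Darboux coordinates $(p,x)$ in which $\sigma((p,x),(p',x'))=p\cdot x'-p'\cdot x$, the vertical plane is $x=0$, and the initial plane is $T^\perp_{q(0)}N_0\times T_{q(0)}N_0$. Write $X=(Y,Z)$ accordingly. The space of variations is $E=T_{q(0)}N_0\times L^2([0,T],\R^k)$. For $w=(\zeta,v)\in E$ put
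$$
x_w(t)=\zeta+\int_0^tZv\,d\tau,\qquad Aw=x_w(T),
$$
$$
P(w,w')=\int_0^T\big(x_w\cdot Yv'+x_{w'}\cdot Yv-b(v,v')\big)\,dt .
$$
We abbreviate $P(w,w)$ to $P(w)$. An integration by parts in~\cite[Propositions 1.2 and A.1]{AB1} shows that the Hessian is $P|_{\ker A}$, and puts the $\cL$-derivative in the following form.

\begin{definition}
The \emph{$\cL$-derivative} over a finite-dimensional subspace $V\subset E$ is the Lagrangian plane
\begin{equation}\label{eq:L}
\cL(V)=\{(p,Aw)\,:\,w\in V,\ \ P(w,w')=p\cdot Aw'\ \text{ for all }w'\in V\}.
\end{equation}
\end{definition}

\begin{theorem}[\cite{A98}; \cite{AB1}, Theorem 1.2]\label{thm:exist}
If $P|_{\ker A}$ has finite negative index, then the net $\cL(V)$, indexed by the finite-dimensional subspaces of $E$ ordered by inclusion, has a limit.
\end{theorem}

This limit $\cL=\cL_T$ is the value of the \emph{Jacobi curve} at time $T$. The problem on $[0,t]$ is obtained by restricting $P$ and $A$ to the space $E_t$ of variations with $v=0$ on $[t,T]$. We denote its Morse index by $\iota(t)$. For a partition $D$ of $[0,t]$, the space $V_D\subset E_t$ consists of all $(\zeta,v)$ with $v$ constant on each interval of $D$. The algorithm of~\cite[Theorem 1.3]{AB1} computes $\cL(V_D)$, and the formula of~\cite[Theorem 2.3]{AB1} computes the index of $P$ on $V_D\cap\ker A$.

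\begin{definition}
The data are \emph{piecewise analytic} if $[0,T]$ splits into finitely many intervals, inside each of which $X$ and $b$ agree with functions analytic in a neighbourhood of its closure.
\end{definition}

This holds, for instance, if $f$ and $L$ are analytic, the control set is $\R^k$ or a polytope, and the extremal control is piecewise analytic in the same sense.

\begin{remark}
Our examples are linear-quadratic, with fixed initial point and reference control zero. For them we apply~\eqref{eq:L} directly to the end-point map $A$ and the second differential $P$ of the cost. This is the intrinsic definition of~\cite{AB1}, and differs from the description above by a fixed linear symplectic map. The examples become autonomous when $t$ is added to the state, which only adds a fixed vertical line to all the planes.
\end{remark}

Positive constants $c$, $C$ may change from line to line.

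\subsection{Lower bounds for the Jacobi curve}\label{sec:convex}

Let $a>0$ and $\theta$ be smooth real functions on $(0,1]$ such that $a(1)=1$ and $a$, $a/t$, $a\dot\theta$ extend smoothly to $t=0$. Consider the problem
\begin{equation}\label{eq:family}
\dot q=u,\quad q\in\CC,\qquad \frac12\int_0^1\Big|au+\Big(\dot a-\frac a{2t}+ia\dot\theta\Big)q\Big|^2dt\to\min,\qquad q(0)=q(1)=0 .
\end{equation}
The choice $a=t^2$, $\theta=1/t$ gives~\eqref{eq:intro}. Write $\err(V)=\tan\angle(\cL(V),\cL)\in[0,\infty]$.

\begin{definition}
A \emph{spline of size at most $N$} is a piecewise polynomial function, with arbitrary knots and not necessarily continuous, whose pieces have degrees at most $d_j\ge 0$ with $\sum(d_j+1)\le N$.
\end{definition}

In particular, a step function with $N$ steps has size at most $N$.

\begin{theorem}\label{thm:lower}
In problem~\eqref{eq:family} the control $u=0$ is the unique minimizer. Moreover:
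\begin{enumerate}
\item If $a=t^2$ and $\theta=1/t$, then $\err(V)\ge1/\log(\pi(N+1))$ for every finite-dimensional space $V$ of splines of size at most $N$.
\item Let $a=t^2$ and $\theta=\omega/t$. For any sequence of subspaces $V_N\subset L^2$ with $\dim V_N\le N$, and for almost every $\omega\in\R$, one has $\err(V_N)\ge1/(12\log N)$ for all large $N$.
\item For every positive sequence $\eps_N\to0$ one can choose $a$ and $\theta$ so that $\err(V)\ge\eps_N$ for every $N$ and every finite-dimensional space $V$ of splines of size at most $N$.
\end{enumerate}
\end{theorem}

The proof uses the substitution
\begin{equation}\label{eq:g}
g=a\,t^{-1/2}e^{i\theta}q,\qquad\text{which gives}\qquad P(u)=\int_0^1t|\dot g|^2dt .
\end{equation}
A small cost keeps $g$ nearly constant down to exponentially small times. This forces $q$ to turn many times around the origin, which a spline of small size cannot do.

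\begin{lemma}\label{lem:wind}
If $u$ is a spline of size at most $N$ and $\re g>0$ on $[\alpha,\beta]$, then $|\theta(\alpha)-\theta(\beta)|<\pi(N+1)$. If $g(\beta)$ is real, then $|\theta(\alpha)-\theta(\beta)|<\pi(N+\frac12)$.
\end{lemma}

\begin{proof}
On each piece of $[\alpha,\beta]$ the function $q$ is a polynomial of degree at most $d_j+1$ that does not vanish there. The argument of each of its linear factors changes by less than $\pi$. Hence $\arg q$ changes by less than $\pi N$ in total. The argument of $g$ changes by less than $\pi$, or by less than $\pi/2$ in the second case. It remains to note that $\theta=\arg g-\arg q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1.} We first find $\cL$. Since $|q(t)|\le t^{1/2}\|u\|_{L^2[0,t]}$, we have $g(0+)=0$, so $P$ is positive definite by~\eqref{eq:g}. If $A|_V$ is not onto, then $\cL(V)$ contains a non-zero vertical vector. Otherwise $\cL(V)$ is the graph $p=K_Vx$, where
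$$
x\cdot K_Vx=\min\{P(u)\,:\,u\in V,\ q(1)=x\}.
$$
The function $g$ equal to $0$ on $[0,\delta]$ and to $g(1)\log(t/\delta)/\log(1/\delta)$ on $[\delta,1]$ has $P=|q(1)|^2/\log(1/\delta)$. Therefore $K_V\to0$ along the net, and $\cL$ is the plane $p=0$.

Suppose that $\err(V)$ is finite. Then it equals $\|K_V\|$, and $V$ contains a control with $g(1)=1$ and $P(u)\le\err(V)$. For this control the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|g(t)-1|^2\le\err(V)\log(1/t).
\end{equation}

\emph{Step 2.} By~\eqref{eq:cs}, $\re g>0$ for $t>e^{-1/\err(V)}$. For $\theta=1/t$, Lemma~\ref{lem:wind} yields
$$
e^{1/\err(V)}\le1+\pi\big(N+\tfrac12\big)<\pi(N+1),
$$
which is the first statement.

\emph{Step 3.} Put $\tau=1/t$, $y(\tau)=t^{3/2}q(t)$ and $R=N^3$, $N\ge2$. Then $g=e^{i\omega\tau}y$, and the map $u\mapsto y$ does not depend on $\omega$. Let $y_l$ be an orthonormal basis of the complex span of the image of $V_N$ in $L^2[1,R]$. If $\err(V_N)<1/(12\log N)$, then~\eqref{eq:cs} gives $|g-1|\le\frac12$ for $\tau\in[1,R]$. Hence
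$$
\sum_l\Big|\int_1^Re^{i\omega\tau}y_l\,d\tau\Big|^2\ge\frac{\big|\int_1^Rg\,d\tau\big|^2}{\int_1^R|g|^2d\tau}\ge\frac{R-1}9 .
$$
By Plancherel's theorem the integral of the left side over $\omega\in\R$ is at most $2\pi N$. So the inequality holds on a set of measure at most $18\pi N/(N^3-1)$. The second statement follows from the Borel--Cantelli lemma.

\emph{Step 4.} The points $t_N=e^{-1/(2\eps_N)}$ tend to zero, so there is a smooth $\theta$ on $(0,1]$ with $\theta(1)=0$ and $\theta(t_N)\ge\pi(N+1)$ for all $N$. Take a smooth, locally finite partition of unity $\varphi_j$ on $(0,1]$ with compact supports. Choose $c_j>0$ so small that $c_j\varphi_j$, $c_j\varphi_j/t$ and $c_j\varphi_j\dot\theta$ have $C^j$-norms below $2^{-j}$. Then a suitable multiple $a$ of $\sum c_j\varphi_j$ is admissible in~\eqref{eq:family}. If $\err(V)<\eps_N$, then $\re g>0$ on $[t_N,1]$ by~\eqref{eq:cs}, contrary to Lemma~\ref{lem:wind}.
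\end{proof}

\begin{example}
The first statement of the theorem also holds for the single-input problem
$$
\ddot q=u,\quad q\in\R,\qquad\frac12\int_0^1\Big(t^4u+5t^3\dot q+\Big(1+\frac{15}4t^2\Big)q\Big)^2dt\to\min,
$$
with zero boundary values of $(q,\dot q)$. Let $\tau$ and $y$ be as in Step 3, and put $\phi=y_{\tau\tau}+y$ and $g=e^{i(\tau-1)}(y_\tau-iy)$. The expression under the square is $t^{-3/2}\phi$, and $g_\tau=e^{i(\tau-1)}\phi$. Thus
$$
P(u)=\int_1^\infty\tau\phi^2d\tau=\int_0^1t|\dot g|^2dt .
$$
Take $\phi=\tau^{-1}\re(\gamma e^{-i(\tau-1)})$ on $[1,R]$, with $\gamma\in\CC$, and $\phi=0$ afterwards. Then $g(R)-g(1)=\frac\gamma2\log R+O(|\gamma|)$. For any end-point we can therefore achieve $g(R)=0$ at cost $O(1/\log R)$, so $\cL$ is again the plane $p=0$.

The unit end-point $(q,\dot q)=(0,-1)$ corresponds to $g(1)=1$, so~\eqref{eq:cs} applies. At $\tau_l=1+\pi(l+\frac12)$ we have $y=(-1)^l\re g$. If $\tau_N<e^{1/\err(V)}$, then $q$ has alternating signs at $N+1$ points. Since $q(0)=\dot q(0)=0$, so do $\dot q$ and $u$. This is impossible for a spline of size at most $N$. Hence $e^{1/\err(V)}\le\tau_N<\pi(N+1)$.
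\end{example}

\subsection{Lower bounds for the Morse index}

To create a conjugate point we add a potential to~\eqref{eq:intro}:
\begin{equation}\label{eq:bessel}
\dot q=u,\qquad\frac12\int_0^T\Big(\Big|t^2u+\Big(\frac{3t}2-i\Big)q\Big|^2-t^4|q|^2\Big)dt\to\min,\qquad q(0)=q(T)=0 .
\end{equation}
Let $j_1<j_2<\dots$ be the positive zeros of the Bessel function $J_0$.

\begin{theorem}\label{thm:lowerindex}
\begin{enumerate}
\item The index of $u=0$ in~\eqref{eq:bessel} is zero for $T\le j_1$ and two for $j_1<T\le j_2$. If $T=j_1+\eps$ with $\eps>0$ small, then the Hessian is non-negative on every spline in $\ker A$ of size at most $e^{c/\eps}$.
\item For every odd $m$ there is a polynomial problem with $n=k=2$ such that, for small $\eps>0$, the index is zero on $[0,1]$ and two on $[0,1+\eps]$, but is zero on $V_D\cap\ker A$ for every partition $D$ of $[0,1+\eps]$ into at most $\exp(c\eps^{-m})$ intervals.
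\end{enumerate}
\end{theorem}

\begin{proof}
With $g=t^{3/2}e^{i/t}q$ the Hessian is $\int_0^Tt(|\dot g|^2-|g|^2)\,dt$, where $g(T)=0$. Regard $g$ as a complex radial function in $H^1_0$ of the disc of radius $T$. A point of the plane has zero capacity, so smooth functions with compact support in $0<t<T$ are dense in this radial space. All of them come from variations. The radial Dirichlet eigenvalues of the disc are $(j_l/T)^2$, with eigenfunctions $J_0(j_lt/T)$. This gives the values of the index.

Let $T=j_1+\eps$, and suppose that the Hessian is negative on a spline of size at most $N$. Write $g=\gamma\varphi+h$, where $\varphi=J_0(j_1t/T)$ and $h$ is orthogonal to $\varphi$. Then
$$
\Big(1-\frac{T^2}{j_2^2}\Big)\int_0^Tt|\dot h|^2dt<|\gamma|^2\Big(1-\frac{j_1^2}{T^2}\Big)\int_0^Tt\varphi^2dt\le C\eps|\gamma|^2 .
$$
So $\gamma\ne0$, and after multiplying the spline by a constant we have $\gamma=1$. As before, $|h(t)|^2\le C\eps\log(T/t)$. Since $\varphi\ge J_0(j_1/2)>0$ on $[0,T/2]$, it follows that $\re g>0$ on $[Te^{-c/\eps},T/2]$. Lemma~\ref{lem:wind} gives $e^{c/\eps}-2<\pi T(N+1)$, which proves the first statement with a smaller $c$.

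For the second, put $\chi(s)=j_1(1+(s-1)^m)$. Consider the system $dq/ds=\chi'(s)u$ with Lagrangian $\chi'(s)L(\chi(s),q,u)$, where $L$ is the Lagrangian of~\eqref{eq:bessel}. The homeomorphism $t=\chi(s)$ takes $[0,1+\eps]$ to $[0,j_1+j_1\eps^m]$. It preserves step functions, their number of steps, their cost and their end-point. Step functions are dense, so it preserves the index too. Now apply the first statement.
\end{proof}

\section{Upper bounds for piecewise analytic data}\label{sec:upper}

In this section $r$ and $r_j$ denote exponents which depend only on the data under consideration, and which may grow from line to line. We use the following elementary fact several times.

\begin{remark}\label{rem:dense}
A dense subspace of a Hilbert space has dense intersection with every closed affine subspace of finite codimension. Hence, among the $L^2$ controls steering a linear system between two given states, the smooth ones that vanish near both ends of the interval are dense.
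\end{remark}

\subsection{Linear-quadratic problems near a singular time}\label{sec:local}

Consider a system and a cost
$$
\dot x=Fx+Bv,\qquad I(\gamma)=\int\big(v\cdot Rv+2x\cdot Uv+x\cdot Wx\big)\,dt,\qquad x\in\R^n,\ v\in\R^k .
$$
The matrices are analytic on $(0,a_0]$, $a_0\le1$, and meromorphic at $0$, and $R$, $W$ are symmetric. A trajectory $\gamma=(x,v)$ has an $L^2$ control and is defined on a compact subinterval of $(0,a_0]$. We make two assumptions.
\begin{itemize}
\item[(P)] $I(\gamma)\ge0$ whenever $x$ vanishes at both ends of the interval.
\item[(C)] For all $\tau\in(0,a_0/2]$ and $x\in\R^n$ there is a smooth trajectory $\gamma_{\tau,x}$, supported in $[\tau/2,2\tau]$, which passes through $x$ at time $\tau$ and satisfies $|\gamma_{\tau,x}^{(j)}|\le\tau^{-r_j}|x|$ for all $j\ge0$.
\end{itemize}

For $0<2\delta\le s\le a_0/2$, let $\Omega_{\delta,s}(x_0,x_1)$ be the infimum of $I$ over the trajectories on $[\delta,s]$ from $x_0$ to $x_1$. Then
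\begin{equation}\label{eq:omega}
|\Omega_{\delta,s}(x_0,x_1)|\le\delta^{-r}|x_0|^2+s^{-r}|x_1|^2 .
\end{equation}
Indeed, the trajectory $\gamma_{\delta,x_0}+\gamma_{s,x_1}$ gives the bound from above. For the bound from below, extend a given trajectory by $\gamma_{\delta,x_0}$ to $[\delta/2,\delta]$ and by $\gamma_{s,x_1}$ to $[s,2s]$, and use (P).

Extension by zero shows that $\Omega_{\delta,s}(0,x)$ is non-decreasing in $\delta$. By~\eqref{eq:omega} it has a finite limit $\Omega_s(x)$ as $\delta\to0$.

\begin{proposition}\label{prop:local}
Assume \textup{(P)} and \textup{(C)}. There is an $a>0$ such that, for $0<2\delta\le s\le a$ and $|x|\le1$, some smooth trajectory $\gamma$ on $[\delta,s]$ from $0$ to $x$ satisfies
$$
I(\gamma)\le\Omega_s(x)+\frac{s^{-r}}{|\log\delta|},\qquad|\gamma^{(j)}|\le\delta^{-r_j}\quad(j\ge0).
$$
\end{proposition}

\begin{proof}
We use induction on $n+k$; the case $n=0$ is trivial. We are free to decrease $a_0$. We may also make linear changes of state and control with invertible meromorphic matrices, since these preserve both the assumptions and the conclusion. Steps 1--3 treat the case $\det R\not\equiv0$.

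\emph{Step 1.} We solve the boundary value problem. We may assume that $R$ is invertible on $(0,a_0]$. Consider the solutions $\eta=(p,x)$ of the Hamiltonian system
\begin{equation}\label{eq:ham}
\dot x=Fx+Bv,\qquad\dot p=-F^Tp+Uv+Wx,\qquad v=R^{-1}(B^Tp-U^Tx),
\end{equation}
and take $a\le a_0/2$ as in Lemma~\ref{lem:split}. If $\gamma$ comes from a solution and $\gamma'$ is any trajectory on $[\delta,s]$, then the bilinear form of $I$ is
\begin{equation}\label{eq:green}
I(\gamma,\gamma')=p(s)\cdot x'(s)-p(\delta)\cdot x'(\delta).
\end{equation}
Suppose that $x(\delta)=x(s)=0$. Then $I(\gamma'+\kappa\gamma)$ is affine in $\kappa\in\R$ and bounded below by~\eqref{eq:omega}, so $I(\gamma,\gamma')=0$. The ends of $\gamma'$ are arbitrary, so $p(\delta)=0$ and $\eta=0$.

Consequently there is exactly one solution with prescribed $x(\delta)$ and $x(s)$. It is a minimizer by (P) and~\eqref{eq:green}. Formula~\eqref{eq:green} also shows that $\Omega_{\delta,s}$ is a quadratic form whose matrix takes $(x(\delta),x(s))$ to $(-p(\delta),p(s))$. By~\eqref{eq:omega} and part 1 of Lemma~\ref{lem:split},
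\begin{equation}\label{eq:bvp}
\sup_{[\delta,s]}|\eta|\le\delta^{-r}\big(|x(\delta)|+|x(s)|\big).
\end{equation}
Differentiating~\eqref{eq:ham}, we obtain the required bounds on the derivatives of the minimizer.

Write $\Omega_{\delta,s}(0,x)=x\cdot K_{\delta,s}x$ and $\Omega_s(x)=x\cdot K_sx$. Both symmetric matrices have norm at most $s^{-r}$. It remains to estimate their difference.

\emph{Step 2.} We begin with $s=a$. Let $\Lambda_\delta$ be the space of solutions with $x(\delta)=0$. At time $s$ it is the graph $p=K_{\delta,s}x$. As $\delta\to0$ it converges to a Lagrangian space of solutions $\Lambda_0$, which at time $s$ is the graph of $K_s$. For $\eta\in\Lambda_\delta$ and $\eta_0=(p_0,x_0)\in\Lambda_0$, the quantity
\begin{equation}\label{eq:wronsk}
\sigma(\eta,\eta_0)=x_0(s)\cdot(K_{\delta,s}-K_s)x(s)
\end{equation}
does not depend on $s$.

By Cramer's rule, the entries of $K_{\delta,a}$ are ratios of polynomials in the entries of a fundamental matrix of~\eqref{eq:ham} at time $\delta$. The denominator does not vanish, by Step 1. For each $x$, the function $x\cdot(K_{\delta,a}-K_a)x$ is non-decreasing in $\delta$ and tends to zero with $\delta$. By Lemma~\ref{lem:gap} it is $O(1/|\log\delta|)$. Thus
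\begin{equation}\label{eq:ata}
|\sigma(\eta,\eta_0)|\le\frac{C\,|\eta(a)|\,|\eta_0(a)|}{|\log\delta|},\qquad\eta\in\Lambda_\delta,\ \eta_0\in\Lambda_0 .
\end{equation}

\emph{Step 3.} We pass from $a$ to $s$, losing only a power of $s$. Complexify all spaces of solutions, and use the splitting $\eta=\eta^-+\eta^+$ of Lemma~\ref{lem:split}. Given a solution $\eta$, let $\rho$ be the solution whose $x$-component equals that of $\eta^-$ at time $\delta$ and vanishes at time $a$. By~\eqref{eq:bvp} and part 3 of that lemma,
$$
\eta^--\rho\in\Lambda_\delta,\qquad\sup_{[\delta,a]}|\rho|\le C\delta\,|\eta(s)| .
$$
Letting $\delta\to0$ with $\eta$ fixed, we see that $\eta^-\in\Lambda_0$ for every solution $\eta$.

Now take $\eta\in\Lambda_\delta$ and $\eta_0\in\Lambda_0$ which pass through the same real $x$, $|x|\le1$, at time $s$. Let $\rho$ and $\rho_0$ be their corrections. Then $|\eta(s)|,|\eta_0(s)|\le s^{-r}$, and
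$$
\eta^-,\ \eta_0^+\in\Lambda_0,\qquad\eta_0^--\rho_0,\ \eta^++\rho\in\Lambda_\delta .
$$
Both spaces are Lagrangian, so
$$
\sigma(\eta,\eta_0)=\sigma(\eta,\rho_0)-\sigma(\rho,\eta_0^+)+\sigma(\eta^++\rho,\eta_0^+).
$$
Evaluate the first term at time $s$ and the others at time $a$. By part 2 of Lemma~\ref{lem:split}, $|\eta^+(a)|,|\eta_0^+(a)|\le s^{-r}$. Hence the first two terms are bounded by $\delta s^{-r}$, and the third by $s^{-r}/|\log\delta|$ in view of~\eqref{eq:ata}. Together with~\eqref{eq:wronsk}, this settles the case $\det R\not\equiv0$.

\emph{Step 4.} Let $\det R\equiv0$. We reduce $n+k$. After a change of control, the first row and column of $R$ vanish. Write $v=(v_1,\hat v)$, and let $B_1$, $U_1$ be the first columns of $B$, $U$. The component $v_1$ enters the cost only through the term $2(x\cdot U_1)v_1$.

Suppose that $B_1\equiv0$. Then $v_1$ can be changed freely along $\gamma_{\tau,x}$, and (P) forces $U_1\equiv0$. We delete $v_1$ and apply the induction hypothesis.

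Otherwise, after a change of state, $B_1=(1,0,\dots,0)^T$. Write $x=(y,z)$ with $y\in\R$. Both $\dot z$ and $v_1-\dot y$ are linear in $(y,z,\hat v)$. So the integrand is a quadratic form in $(y,z,\hat v)$ plus a term $\dot y(\alpha y+\beta\cdot z)$. Integration by parts gives
$$
I=\tilde I+\big[\Gamma_t(x(t))\big]_{\delta}^{s},\qquad\Gamma_t(x)=\tfrac12\alpha(t)y^2+y\,\beta(t)\cdot z,
$$
where $\tilde I$ is the integral of a quadratic form in $(y,z,\hat v)$ with meromorphic coefficients. This is the Goh transformation. The reduced problem has state $z$, controls $(y,\hat v)$ and cost $\tilde I$.

Smooth trajectories of the two problems are in bijection. Hence the reduced problem satisfies (C). By Remark~\ref{rem:dense} it also satisfies (P), and its limit value $\tilde\Omega_s$ obeys
\begin{equation}\label{eq:goh}
\tilde\Omega_s(z)+\Gamma_s(x)\le\Omega_s(x).
\end{equation}

\emph{Step 5.} Apply the induction hypothesis to the reduced problem and lift the result. We get a trajectory $\gamma_0$ of the original system, with derivatives bounded by $\delta^{-r_j}$ and
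$$
\tilde I(\gamma_0)\le\tilde\Omega_s(z)+s^{-r}/|\log\delta| .
$$
Its $z$-component has the right boundary values. We correct those of $y$ by thin boundary layers.

Fix a smooth $\psi$ with $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$. Let $\kappa=\delta^l$ with $l$ large. Consider the trajectory with $y=\psi((t-\delta)/\kappa)$ and $\hat v=0$ which has $z=0$ for $t\ge\delta+\kappa$. Gronwall's inequality gives $|z|\le\kappa\delta^{-r}$. Subtracting $\gamma_{\delta,(0,z(\delta))}$, we obtain a smooth trajectory on $[\delta,s]$ from $(1,0)$ to $(0,0)$. Its components $(y,z,\hat v)$ have $L^2$-norm at most $\kappa^{1/2}\delta^{-r}$, with $r$ independent of $l$. The same construction at the other end gives a trajectory from $(0,0)$ to $(1,0)$ with the same bound.

Adding multiples of these two to $\gamma_0$, with coefficients bounded by $\delta^{-r}$, we get a trajectory $\gamma$ from $0$ to $x$. It satisfies $|\tilde I(\gamma)-\tilde I(\gamma_0)|\le\kappa^{1/2}\delta^{-r}$, which is at most $\delta$ once $l$ is fixed large enough. Each derivative of $\gamma$ is bounded by a power of $1/\delta$. Since $I(\gamma)=\tilde I(\gamma)+\Gamma_s(x)$, inequality~\eqref{eq:goh} completes the induction.
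\end{proof}

\subsection{Convergence of the $\cL$-derivatives}

From now on the data are piecewise analytic and $\iota(T)<\infty$. We first construct a Hilbert space in which the equation in~\eqref{eq:L} can be solved exactly.

Choose a symmetric matrix $G$ such that the plane $p=-Gx$ is transversal to $\cL$. Put
$$
\xi=p+Gx,\qquad P_G(w,w')=P(w,w')+GAw\cdot Aw' .
$$
In the coordinates $(\xi,x)$, formula~\eqref{eq:L} holds with $P_G$ and $\xi$ in place of $P$ and $p$. Planes close to $\cL$ are graphs $x=S\xi$ of symmetric matrices.

The form $P_G$ has finite index on $E$. Choose a maximal negative subspace $E_-$ with a basis $e_i$ such that $P_G(e_i,e_j)=-\delta_{ij}$. By density we may assume that the $e_i$ have polynomial controls. The form
$$
\langle w,w'\rangle=P_G(w,w')+2\sum_iP_G(w,e_i)P_G(w',e_i)
$$
is non-negative and continuous on $E$. Let $\cH$ be the completion of $E$ modulo null vectors, with norm $\|\cdot\|$. We use the same letters for variations and for their images in $\cH$. The $e_i$ are orthonormal, and
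$$
P_G(w,w')=\langle\cJ w,w'\rangle,\qquad\cJ=\id-2\pi_-,
$$
where $\pi_-$ is the orthogonal projection onto $E_-$. The second half of the next lemma is the usual quasi-optimality argument for Galerkin methods; compare~\cite{Schatz}.

\begin{lemma}\label{lem:galerkin}
The map $A$ extends continuously to $\cH$. Thus for each $\xi\in\R^n$ there is a unique $h_\xi\in\cH$ with $P_G(h_\xi,\cdot)=\xi\cdot A$. If every unit vector of $E_-$ is within distance $1/4$ of a finite-dimensional subspace $V\subset E$, then
$$
\angle(\cL(V),\cL)\le C\max_{|\xi|=1}\dist(h_\xi,V)^2 .
$$
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:exist}, for all sufficiently large $V\supset E_-$ the plane $\cL(V)$ is the graph of a matrix $S_V$ with $\|S_V\|\le C$. So there is a $w\in V$ with $P_G(w,\cdot)=\xi\cdot A$ on $V$, and
$$
\|w\|^2=\xi\cdot S_V\xi+2\sum_i(\xi\cdot Ae_i)^2\le C|\xi|^2 .
$$
Hence $|\xi\cdot Aw'|\le C|\xi|\,\|w'\|$ for $w'\in V$. Every $w'\in E$ lies in such a $V$, so $A$ is continuous.

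Now let $V$ be as in the statement, and let $\pi$ be the orthogonal projection onto its image in $\cH$. For $w$ in this image,
$$
\|(\id-\pi)\cJ w\|=2\|(\id-\pi)\pi_-w\|\le\tfrac12\|w\|,
$$
so $\|\pi\cJ w\|\ge\frac12\|w\|$. There is therefore a unique $w_\xi$ in the image with $\pi\cJ w_\xi=\pi\cJ h_\xi$. It satisfies $\|w_\xi-\pi h_\xi\|\le2\dist(h_\xi,V)$, and $\cL(V)$ is the graph of $S_V\xi=Aw_\xi$. The matrix $S\xi=Ah_\xi$ is symmetric, and
$$
|\xi\cdot(S-S_V)\xi|=|P_G(h_\xi,h_\xi-w_\xi)|=|P_G(h_\xi-w_\xi)|\le9\dist(h_\xi,V)^2 .
$$
Passing to the limit along the net shows that $\cL$ is the graph of $S$. The estimate follows.
\end{proof}

By Fubini's theorem, $P_G((\zeta,v),e_i)=c_i\cdot\zeta+\int_0^T\beta_iv\,dt$ with piecewise analytic rows $\beta_i(t)$. Let $\hat B(t)$ be the matrix formed by these rows and those of $Y$ and $Z$. Call a variation $w=(0,v)$ \emph{neutral} if $\int_0^T\hat Bv\,dt=0$. For such a variation
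\begin{equation}\label{eq:neutral}
Aw=0,\qquad\pi_-w=0,\qquad\langle w,\cdot\rangle=P_G(w,\cdot).
\end{equation}

\begin{lemma}\label{lem:approx}
Let $h\in\cH$.
\begin{enumerate}
\item If $h$ is orthogonal to all neutral variations, then $\dist(h,V_D)^2\le C/\log(1/|D|)$ for all partitions $D$ of $[0,T]$ with $|D|\le\frac12$.
\item Let $0\le t_0<T$. Suppose that $h$ lies in the closure of $E_t$ for every $t>t_0$, and is orthogonal to all neutral variations supported in $[0,t_0]$ or in $[t_0,T]$. Then $\dist(h,V_D)^2\le\eps^{-r}/\log(1/|D|)$ for all small $\eps>0$ and all partitions $D$ of $[0,t_0+\eps]$ with $|D|\le e^{-1/\eps}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1.} We attach a problem of Subsection~\ref{sec:local} to each side of each time $t_*$. Shift $t_*$ to zero and consider the right side; for the left side one reverses time. On a short interval $[0,a_0]$ the matrices $\hat B$ and $b$ are analytic. Let the rows of $B$ form a basis of the real span of the rows of $\hat B$, regarded as functions on this interval. Then $Z=C_*B$ with a constant matrix $C_*$. Consider
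$$
\dot y=Bv,\qquad I=\int\big(2C_*y\cdot Yv-b(v,v)\big)\,dt .
$$
A trajectory with zero ends gives a neutral variation $w$ with $I=P_G(w)=\|w\|^2$. This proves (P).

To prove (C), take a non-zero smooth $\varphi\ge0$ supported in $(1,2)$, and put
$$
\Gamma(\tau)=\int\varphi(s)B(\tau s)B(\tau s)^Tds .
$$
This matrix is analytic at $\tau=0$. It is positive definite for $\tau>0$, since the rows of $B$ are analytic and independent. Thus $\Gamma^{-1}$ has at most a pole at zero. The control $-\tau^{-1}\varphi(t/\tau)B(t)^T\Gamma(\tau)^{-1}y$ steers $y$ to $0$ on $[\tau,2\tau]$. A similar control steers $0$ to $y$ on $[\tau/2,\tau]$. Together they give (C).

By Remark~\ref{rem:dense}, $\Omega_s(y)$ is here the infimum of $I$ over all trajectories on $[0,s]$ from $0$ to $y$.

\emph{Step 2.} We express the distance to $h$ through these local problems. Proposition~\ref{prop:local} provides a length $a$ for each side of each time. By compactness (Cousin's lemma), we can divide $[0,T]$ in the first case, or $[0,t_0]$ in the second, into finitely many intervals $\Delta_j$ with the following property: each has a marked end $t_j^*$ and is no longer than the corresponding $a$. In the second case we add the interval $[t_0,t_0+\eps]$, marked at $t_0$. Put $t=T$ or $t=t_0+\eps$ respectively.

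For $w=(\zeta,v)\in E_t$, let $y_j$ be the local trajectory on $\Delta_j$ that starts from zero at $t_j^*$. Let $I_j(w)$ be its cost and $d_j$ its value at the other end. Put $d(w)=(\zeta,(d_j)_j)$ and $E_t[d]=\{w\in E_t:d(w)=d\}$. On $\Delta_j$ we have $x_w=x_w(t_j^*)+C_*y_j$. The vector $d(w)$ determines all the integrals $\int_{\Delta_j}\hat Bv$. It follows that $\|w\|^2-\sum_jI_j(w)$ depends only on $d(w)$.

The subspace $E_t[0]$ has finite codimension in $E_t$, so the closure of $E_t$ in $\cH$ is the union of the closures of the sets $E_t[d]$. Hence the vectors $d$ for which $h\in\overline{E_t[d]}$ form a non-empty affine space. In the second case this finite-dimensional space shrinks as $\eps$ decreases, so it stabilizes. We fix one $d$ that serves for all small $\eps$.

By assumption $h$ is orthogonal to $E_t[0]$. For $w\in E_t[d]$ this gives $\|w-h\|^2=\|w\|^2-\|h\|^2$, and so $\|h\|^2$ is the infimum of $\|\cdot\|^2$ on $E_t[d]$. The controls on different intervals can be chosen independently. Therefore
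$$
\|w-h\|^2=\sum_j\Big(I_j(w)-\Omega^{(j)}_{|\Delta_j|}(d_j)\Big),\qquad w\in E_t[d],
$$
where $\Omega^{(j)}$ refers to the $j$-th local problem.

\emph{Step 3.} On each $\Delta_j$, use the zero control within distance $\delta$ of $t_j^*$, and the suitably scaled control of Proposition~\ref{prop:local} on the rest. The resulting $w=(\zeta,v)$ satisfies $\|w-h\|^2\le C/|\log\delta|$ in the first case, and $\|w-h\|^2\le\eps^{-r}/|\log\delta|$ in the second. The total variation of $v$ is at most $\delta^{-r}$; we now fix this $r$.

Replacing $v$ by its averages on the intervals of $D$ changes it by at most $|D|^{1/2}\delta^{-r}$ in $L^2$. Take $\delta=|D|^{1/(4r)}$. The condition $2\delta\le|\Delta_j|$ holds for small $|D|$ in the first case, and for small $\eps$ in the second. The averaging error is at most $|D|^{1/4}$, and both estimates follow. Coarse partitions in the first case are covered by increasing $C$.
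\end{proof}

\begin{theorem}\label{thm:upper}
If the data are piecewise analytic and $\iota(T)<\infty$, then
$$
\angle(\cL(V_D),\cL_T)\le\frac C{\log(1/|D|)}
$$
for every partition $D$ of $[0,T]$ with $|D|\le\frac12$.
\end{theorem}

\begin{proof}
It suffices to consider small $|D|$, and then Lemma~\ref{lem:galerkin} applies to $V_D$. By~\eqref{eq:neutral}, $\langle h_\xi,w\rangle=\xi\cdot Aw=0$ for every neutral $w$. Apply the first part of Lemma~\ref{lem:approx} to $h_\xi$, with $\xi$ running through a basis of $\R^n$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give Theorem A.

\subsection{Computation of the Morse index}

Shortly after a jump of the index, the new negative directions of the Hessian may be only slightly negative. We show that their negativity is at least a power of the elapsed time. Lemma~\ref{lem:approx} then tells us which partitions detect them.

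\begin{theorem}\label{thm:upperindex}
Let the data be piecewise analytic, $\iota(T)<\infty$ and $0\le t_0<T$. There is an $m$ such that, for all small $\eps>0$ and all partitions $D$ of $[0,t_0+\eps]$ with $|D|\le\exp(-\eps^{-m})$, the index of $P$ on $V_D\cap\ker A$ equals $\iota(t_0+\eps)$.
\end{theorem}

\begin{proof}
Write $t=t_0+\eps$. We must find a negative subspace of $V_D\cap\ker A$ of dimension at least $\iota(t)$. Note that $P=P_G$ on $\ker A$.

\emph{Step 1.} We isolate the directions that can become negative. Let $\cH_t$ be the closure of $E_t\cap\ker A$, and $\cH_+=\bigcap_{t>t_0}\cH_t$. The orthogonal projections $\pi_t$ onto $\cH_t$ converge strongly to the projection $\pi_+$ onto $\cH_+$ as $\eps\to0$. Since $\pi_-$ has finite rank, $\pi_t\pi_-\pi_t\to\pi_+\pi_-\pi_+$ in norm.

The index $\iota(t)$ of $P_G$ on $\cH_t$ is the number of eigenvalues of $\pi_t\pi_-\pi_t$ above $\frac12$. The kernel of $P_G|_{\cH_t}$ is the eigenspace of $\frac12$. Let $W_-$ and $W_0$ be the spectral subspaces of $\pi_+\pi_-\pi_+$ for $(\frac12,\infty)$ and $\{\frac12\}$. They lie in $\pi_+E_-$. The form $P_G$ is negative definite on $W_-$, and $P_G(W_0,\cH_+)=0$. By continuity of the eigenvalues, for small $\eps$,
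\begin{equation}\label{eq:count}
\iota(t)+\dim\ker(P_G|_{\cH_t})\le\dim W_-+\dim W_0 .
\end{equation}

We claim that
\begin{equation}\label{eq:future}
P_G(\cH_+,w)=0\qquad\text{if }w=(0,v)\in\ker A\text{ and }v\text{ is supported in }[t_0,T].
\end{equation}
By density we may assume that $v$ is supported in $[s,T]$ with $s>t_0$. For $w'\in E_s\cap\ker A$, the pair $(x_w,v)$ vanishes before $s$ and the pair $(x_{w'},v')$ vanishes after $s$. So $P_G(w',w)=0$, which proves the claim.

Every $h=\pi_+e$ with $e\in E_-$ satisfies the assumptions of the second part of Lemma~\ref{lem:approx}. Indeed, a neutral $w$ supported in $[0,t_0]$ lies in $\cH_+$, so $\langle h,w\rangle=\langle e,w\rangle=0$. For a neutral $w$ supported in $[t_0,T]$, use~\eqref{eq:neutral} and~\eqref{eq:future}.

\emph{Step 2.} We record two controllability estimates. Let $\cZ$ be the span of the columns of $Z(s)$ for $t_0<s<t$. By analyticity it does not depend on small $\eps$. The matrix $\int_{t_0}^tZZ^Tds$ is analytic in $\eps$ and positive definite on $\cZ$, so it is at least $\eps^r$ there. Put
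$$
\cX=A(E_{t_0})\cap\cZ=\{x_w(t_0):w\in E_t\cap\ker A\},\qquad\cY=A(E_{t_0})+\cZ=A(E_t).
$$
Using fixed variations with polynomial controls before $t_0$, and controls of the form $Z^T\xi$ after $t_0$, we obtain linear maps
$$
R_\eps:\cX\to E_t\cap\ker A,\qquad R'_\eps:\cY\to E_t,
$$
which are right inverses of $w\mapsto x_w(t_0)$ and of $A$. On unit vectors, their values have norm and total variation at most $\eps^{-r}$.

Let $|D|\le e^{-1/\eps}$. Averaging the controls over the intervals of $D$ changes both maps by at most $\eps^{-r}|D|^{1/2}$. In particular, $AR'_\eps$ remains within $\frac12$ of the identity of $\cY$. Hence $A:V_D\to\cY$ has a right inverse of norm at most $\eps^{-r}$.

\emph{Step 3.} We construct a negative subspace of $\cH_t$. Let $h\in W_0$. A variation $w\in\ker A$ with $x_w(t_0)=0$ is the sum of an element of $E_{t_0}\cap\ker A\subset\cH_+$ and a variation as in~\eqref{eq:future}. So $P_G(h,w)=0$. Consequently there is a linear map $p:W_0\to\cX$, independent of $\eps$, such that
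$$
P_G(h,w)=p(h)\cdot x_w(t_0),\qquad w\in E_t\cap\ker A .
$$
Its kernel lies in the kernel of $P_G|_{\cH_t}$. Let $W_1$ be a complement to $\ker p$ in $W_0$, and put $W=W_-\oplus W_1$. By~\eqref{eq:count}, $\dim W\ge\iota(t)$.

Fix $r$ with $\|R_\eps\|\le\eps^{-r}$, and put $\kappa=\eps^{2r+1}$. For $h=h_-+h_1\in W$, write $p=p(h_1)$ and define $\Psi h=h-\kappa R_\eps p$. For small $\eps$ we have $\|\Psi\|\le2$ and
\begin{align*}
P_G(\Psi h)&\le-c\|h_-\|^2-2\kappa|p|^2+2\kappa\eps^{-r}\|h_-\|\,|p|+\kappa^2\eps^{-2r}|p|^2\\
&\le-\tfrac c2\|h_-\|^2-\kappa(2-C\eps)|p|^2\le-c'\kappa\|h\|^2,
\end{align*}
with $c'>0$ independent of $\eps$.

\emph{Step 4.} We move this subspace into $V_D$. Apply the second part of Lemma~\ref{lem:approx} to a basis of $W$, and average the controls of $R_\eps$. This gives a linear map $W\to V_D$ close to $\Psi$. Since $A\Psi=0$ and $A$ is continuous on $\cH$, its end-point is small, and we remove it with the right inverse from Step 2. The result is a linear map $\Psi_D:W\to V_D\cap\ker A$ with
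$$
\|\Psi_D-\Psi\|\le\eps^{-r'}\big(\log(1/|D|)\big)^{-1/2}
$$
for some $r'$. Take $m=2(r'+2r+2)$. If $|D|\le\exp(-\eps^{-m})$, the right side is at most $\eps\kappa$. Then
$$
P(\Psi_Dh)\le-(c'-5\eps)\kappa\|h\|^2 .
$$
For small $\eps$, therefore, $\Psi_DW$ is a negative subspace of dimension $\dim W\ge\iota(t)$.
\end{proof}

Theorems~\ref{thm:lowerindex} and~\ref{thm:upperindex} together give Theorem B.

\appendix

\section{Linear differential equations near a pole}\label{app:ode}

Consider a system $\dot\eta=H(t)\eta$, where $H$ is analytic on $(0,a_0]$ and meromorphic at $0$. We use the Hukuhara--Turrittin theorem in the following form; see~\cite[\S19]{Wasow} or~\cite[Chapters 3 and 7]{PS}.

\begin{theorem}\label{thm:HT}
For small $t>0$ the system has a complex fundamental matrix $\Theta(t)\,t^{\Lambda}e^{Q(t)}$ with the following properties, for some integer $d\ge1$.
\begin{enumerate}
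\item $Q$ is diagonal, and its entries $q_j$ are polynomials in $t^{-1/d}$ without constant term.
\item $\Lambda$ is constant and commutes with $Q(t)$.
\item As $t\to0+$, $\Theta$ has an asymptotic expansion $\hat\Theta$ which is an invertible matrix of formal Laurent series in $t^{1/d}$, and $\hat\Theta\,t^\Lambda e^Q$ solves the system formally.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:split}
The space of complex solutions has a direct sum decomposition, written $\eta=\eta^-+\eta^+$, such that for all sufficiently small $a$ and $0<2\delta\le s\le a$:
\begin{enumerate}
\item $\sup_{[\delta,s]}|\eta|\le\delta^{-r}(|\eta(\delta)|+|\eta(s)|)$;
\item $|\eta^+(a)|\le s^{-r}|\eta(s)|$;
\item $|\eta^-(\delta)|\le C_l\,\delta^l|\eta(s)|$ for every $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
On a short interval $(0,a]$, the matrix $\Theta t^\Lambda$ and its inverse are bounded by $t^{-r}$, and every $\re q_j$ is monotone. The components of $(\Theta t^\Lambda)^{-1}\eta$ are $c_je^{q_j(t)}$, and their moduli are monotone. This gives the first inequality.

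Let $\eta^-$ collect the components for which $\re q_j\to-\infty$ as $t\to0$, and $\eta^+$ the others. The moduli of the latter do not increase with $t$, which gives the second inequality. For the former,
$$
\re\big(q_j(\delta)-q_j(s)\big)\le\re\big(q_j(\delta)-q_j(2\delta)\big)\le C-c\,\delta^{-1/d},
$$
which gives the third.
\end{proof}

The next lemma is the source of the logarithm in the upper bounds.

\begin{lemma}\label{lem:gap}
Let $f$ and $g$ be polynomials in the entries of a fundamental matrix, with $g(t)\ne0$ for small $t>0$. If $f/g$ is real, non-decreasing, and tends to zero as $t\to0+$, then $f/g=O(1/|\log t|)$.
\end{lemma}

\begin{proof}
We may assume that $f\not\equiv0$. Call a \emph{monomial} a function $e^{q}\,t^\alpha|\log t|^j$, where $q$ is a real polynomial without constant term in some $t^{-1/d}$, $\alpha\in\R$ and $j\in\mathbb Z$. Monomials form a group. As $t\to0+$, a monomial other than $1$ either tends to infinity or is $O(1/|\log t|)$.

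\emph{Step 1.} We claim that there are a monomial $m_f$ and constants $c>0$, $\kappa>1$ such that $|f|\le m_f/c$ near zero, and every interval $[t,\kappa t]$ with small $t$ contains a point where $|f|\ge c\,m_f$.

Polynomials of bounded degree in the entries of a fundamental matrix span a finite-dimensional space over the meromorphic germs, and this space is stable under differentiation. So $f$ solves a scalar linear equation with meromorphic coefficients. Apply Theorem~\ref{thm:HT} to its companion system, and group together the columns with equal $q_j$. We obtain a finite sum $f=\sum e^{q}f_q$ over distinct $q$. Here $f_q$ is the first entry of $\Theta t^\Lambda c_q$ for a non-zero constant vector $c_q$.

Each $f_q$ has an asymptotic expansion in terms $t^\alpha\log^jt$, $\alpha\in\CC$, and this expansion is not zero. Indeed, the formal solution $e^q\hat\Theta t^\Lambda c_q$ is non-zero, and its entries are the successive derivatives of the first one. Keeping the terms of largest modulus, we get
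$$
f=m_f\Big(\sum_lc_le^{i\theta_l}+o(1)\Big).
$$
The sum is finite and non-empty, $c_l\ne0$, and the $\theta_l$ are distinct functions of the form $\imag q+\beta\log t$ with $\beta\in\R$. This proves the upper bound.

In the variable $s=|\log t|$, the derivative of $\theta_l-\theta_{l'}$, $l\ne l'$, is either a non-zero constant or eventually monotone and unbounded. By integration by parts, the integrals of $e^{i(\theta_l-\theta_{l'})}$ over intervals far enough out are uniformly bounded. Hence
$$
\int_s^{s+\ell}\Big|\sum_lc_le^{i\theta_l}\Big|^2ds=\ell\sum_l|c_l|^2+O(1),
$$
uniformly in $\ell$ and in large $s$. Taking $\ell$ large and $\kappa=e^\ell$ proves the claim. The same claim holds for $g$.

\emph{Step 2.} At the points where $|f|\ge c\,m_f$ we have $m_f/m_g\le Cf/g$. So the monomial $m_f/m_g$ tends to zero along a sequence, and is therefore $O(1/|\log t|)$. Given a small $t$, choose $t'\in[t,\kappa t]$ with $|g(t')|\ge c\,m_g(t')$. By monotonicity,
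$$
0\le\frac{f(t)}{g(t)}\le\frac{f(t')}{g(t')}\le C\,\frac{m_f(t')}{m_g(t')}\le\frac C{|\log t|}.
$$
\end{proof}

\end{document}
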